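\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\mR{\mathbb{R}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\eps{\epsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\per}{per}

\title{\bf Convergence to periodic regimes without strong convexity,\\ and the slowest planar backlash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a linear plant in feedback with a backlash specified by an arbitrary convex compact. The loop is assumed to be stable without the backlash and is driven by a continuous periodic input. For a planar backlash, we show that curvature of the forcing can replace strong convexity of the set. If the backlash-free periodic response has no straight arcs, then at all large amplitudes there is a globally exponentially stable periodic regime, with an amplitude threshold which depends on the set only through its diameter. The absence of straight arcs is necessary for convergence to hold for all plants and sets. In dimension three or more, no $C^3$ response has this property. We also solve an isoperimetric problem for a planar backlash driven directly along a smooth convex loop of positive curvature. Among sets of a given sufficiently small perimeter, the one which forgets its initial condition most slowly is unique up to translation and is strongly convex. For a circular loop of radius $a$, every convex compact of perimeter $2\pi r>0$ and diameter less than $a$ has contraction exponent at least $2\pi\sqrt{a^2-r^2}/r$ per revolution, with equality only for the disc.
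\end{abstract}

\section{Introduction}
\label{sec:intro}

A stable linear system responds to periodic forcing by settling into a single periodic motion. This can fail if the feedback passes through a backlash, because the backlash retains information about its initial position. In the standard model \cite{KP}, which is a case of the Moreau sweeping process \cite{M}, the backlash output is a point pushed by the boundary of a moving convex set $\Theta$.

Convexity prevents two outputs with a common input from moving apart, but it need not bring them together. For prescribed periodic inputs, convergence to a possibly nonunique periodic solution is studied in \cite{K,GM,CGV}. For polygons, a sufficiently long push in a suitable direction gives convergence within one period \cite{GKMV}. In the presence of feedback, Brokate and Pokrovskii \cite{BP} (see also \cite{BCPS}) obtain stable oscillations under small hysteresis perturbations, with a contraction property of the nonlinearity as a hypothesis.

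A geometric source of contraction is strong convexity, which means that $\Theta$ is an intersection of balls of a radius $R$. Two outputs with a common input then approach each other with an exponent no less than their average path length divided by $R$. Vladimirov and Petersen \cite{VP}, extending a 1997 result on the sweeping process which they describe, use this to prove exponential convergence for the closed loop under conditions on the amplitude and shape of the forcing. This mechanism gives nothing as $R\to+\infty$, which suggests that round sets are the favourable ones.

The present paper asks whether they are. \emph{Can the curvature come from the input instead of the set, and which backlash shape is really the slowest?} For loops which are stable without the backlash, the answer to the first question depends on the dimension. In the plane, a large continuous periodic input gives exponential convergence for every convex compact, provided its backlash-free response has no straight arcs (Theorem~\ref{th:conv}). This condition cannot be weakened if all plants and sets are allowed, while in higher dimensions every $C^3$ response fails for some plant and set (Theorem~\ref{th:class}). The second question is answered for a planar backlash without feedback, driven along a smooth convex loop of positive curvature. For a circle whose radius exceeds $\diam\Theta$, the disc is the \emph{slowest} set of a given perimeter (Theorem~\ref{th:disc}). For a general loop and a small perimeter, the slowest set is again strongly convex, and we construct it (Theorem~\ref{th:oval}).

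Several ingredients have precedents. For a disc, the boundary motion obeys the bicycle equation, whose multiplier was expressed through the length of the rear track by Levi and Tabachnikov \cite[Theorem 3.5]{LT}. Boundary curvature also governs the contraction of synchronously reflected Brownian motions \cite{BCJ}. Our passage from a contracting backlash to a convergent loop is a small-gain argument in the spirit of \cite{BP}, combined with the localization of trajectories from \cite{VP}. The contributions here are the shape-independent contraction estimate, the classification of inputs and the extremal sets.

Section~\ref{sec:sys} describes the systems. Section~\ref{sec:diss} derives the contraction estimate, and Section~\ref{sec:conv} applies it to the closed loop. Section~\ref{sec:obs} establishes the obstruction to convergence. Section~\ref{sec:slow} finds the slowest sets, and Section~\ref{sec:conc} lists the remaining questions. Appendices~A and~B contain an approximation lemma and a construction of Lagrange multipliers.

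\section{Feedback systems under consideration}
\label{sec:sys}

As in \cite{VP}, the system is
\begin{equation}
\label{sys}
 \dot x=Ax+Bw+Ez,\qquad y=Cx,\qquad q:=z-y\in\Theta,\qquad \dot z=P_{N_\Theta(q)}(\dot y).
\end{equation}
Here, $x$ is $\mR^n$-valued, $\Theta\subset\mR^p$ is a nonempty convex compact, $N_\Theta(q)$ is its cone of inward normals at $q$, and $P$ denotes the metric projection. In terms of the driving velocity $v:=-\dot y$, we have $\dot q=v+\dot z$, and the backlash obeys
\begin{equation}
\label{VI}
 (v-\dot q)^\rT(q-g)\geq0\qquad\text{for all } g\in\Theta
\end{equation}
at almost all times. For a prescribed continuous $v$ and an initial point in $\Theta$, this inequality has a unique absolutely continuous $\Theta$-valued solution, which satisfies the last equation of (\ref{sys}) almost everywhere \cite{KP,M,K}. Since $\dot z$ is the projection of $\dot y$ onto a cone, it is orthogonal to $\dot q$, and hence
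\begin{equation}
\label{orth}
 v^\rT\dot q=|\dot q|^2,\qquad |v-\dot q|\leq|v|.
\end{equation}
Addition of the inequalities (\ref{VI}) for two solutions gives
\begin{equation}
\label{lip}
 |q_1(t)-q_2(t)|\leq|q_1(s)-q_2(s)|+\int_s^t|v_1-v_2|,\qquad s\leq t.
\end{equation}
By Picard iteration, this also makes (\ref{sys}) well posed. For a prescribed $v$, let $L(t,s)$ be the Lipschitz constant of the map $q(s)\mapsto q(t)$ of $\Theta$ into itself. It is submultiplicative and does not exceed $1$, so it does not increase when the interval $[s,t]$ is enlarged.

We assume that $F:=A+EC$ is Hurwitz, and denote by $\mu<0$ the largest real part of its eigenvalues. The input is $w=aw_0$, where $w_0$ is continuous and $T$-periodic and $a\geq0$ is the amplitude. Let $\xi$ be the $T$-periodic solution of $\dot\xi=F\xi+Bw_0$. The $C^1$ curve
$$
 \eta:=C\xi
$$
will be called the \emph{backlash-free response}. The system is \emph{convergent} if it has a $T$-periodic solution which attracts all solutions.

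The deviation $u:=x-a\xi$ satisfies $\dot u=Fu+Eq$. Take a large ball in a norm for which $\re^{TF}$ is a strict contraction. The period map for $(u,q)$ sends the product of this ball and $\Theta$ into itself, so Brouwer's theorem gives a $T$-periodic solution $(x_*,q_*)$. For any fixed $g\in\Theta$, it satisfies
$$
 u_*(t)=-F^{-1}Eg+\int_0^{\infty}\re^{sF}E(q_*(t-s)-g)\rd s .
$$
Its driving velocity $v_*=-a\dot\eta-C\dot u_*$ is therefore continuous, with
\begin{equation}
\label{tube}
 |v_*+a\dot\eta|\leq\Big(\|CE\|+\int_0^\infty\|CF\re^{sF}E\|\rd s\Big)\diam\Theta .
\end{equation}

\section{Dissipation relations using curvature of the input}
\label{sec:diss}

Let $p=2$ and put $\nu(\theta):=(\cos\theta,\sin\theta)^\rT$, $\tau(\theta):=\nu'(\theta)$. Suppose $v$ is prescribed, continuous and nonvanishing, so that $v=|v|\nu(\psi)$ for a continuous angle $\psi$. By an \emph{oval} we mean a convex compact with smooth boundary of positive curvature $\kappa$. Ovals are strongly convex. However, our estimates will not involve $\kappa$, and they extend to all convex compacts by Lemma~\ref{lem:approx} in Appendix~A.

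For an oval $\Theta$, we say that the backlash is \emph{engaged} if $q\in\partial\Theta$ and the outward normal at $q$ is $\nu(\theta)$, where the \emph{lag} $\phi:=\psi-\theta$ satisfies $|\phi|<\pi/2$. In all other states, (\ref{sys}) gives $\dot z=0$ and $\dot q=v$. In an engaged state,
\begin{equation}
\label{eng}
 \dot z=-|v|\cos\phi\;\nu(\theta),\qquad
 \dot q=|v|\sin\phi\;\tau(\theta),\qquad
 \dot\theta=\kappa|v|\sin\phi .
\end{equation}
Solutions of (\ref{eng}) satisfy (\ref{VI}). By uniqueness, an engaged trajectory follows (\ref{eng}) for as long as $|\phi|<\pi/2$. In particular, $\theta$ moves towards $\psi$.

\begin{lem}
\label{lem:J}
Let $\Theta$ be an oval and $s\leq t_0\leq t_1$. Suppose all trajectories starting at time $s$ are engaged throughout $[t_0,t_1]$, and their lags at $t_0$ belong to a common interval of length $\pi/2$. Then
\begin{equation}
\label{J}
 L(t_1,s)\leq\sqrt2\,\re^{-\inf J},\qquad J:=\int_{t_0}^{t_1}\kappa|v|\cos\phi\,\rd t,
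\end{equation}
where the infimum is over these trajectories.
\end{lem}

\begin{proof}
The image of $\Theta$ at time $t_0$ is connected and lies in a boundary arc whose normal turns through at most $\pi/2$. It is therefore a subarc, and the arc length between any two of its points is at most $\sqrt2$ times their distance. The arc length coordinate $\sigma$ satisfies $\dot\sigma=|v|\sin(\psi-\theta(\sigma))$, with $\theta'(\sigma)=\kappa$. Hence $\partial\sigma(t_1)/\partial\sigma(t_0)=\re^{-J}$ at every point of the subarc. Integration over the subarc and the bound $L(t_0,s)\leq1$ give (\ref{J}).
\end{proof}

By (\ref{eng}), the integrand of $J$ equals $|\cot\phi|\,|\dot\theta|$ when $\phi\neq0$. The curvature of $\Theta$ has disappeared from this expression. To make $J$ large, it suffices to keep the lag small while the input turns.

\begin{thm}
\label{th:turn}
Let $\Theta\subset\mR^2$ be any convex compact, $h>0$ and $0<\eps\leq1/6$. Suppose $v$ is continuous and nonvanishing on $[t_0-h,t_1]$, where $t_0<t_1$, and every subinterval $I$ of length $h$ satisfies
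\begin{equation}
\label{slowturn}
 \max_I\psi-\min_I\psi\leq\eps,\qquad h\min_I|v|>\frac{\diam\Theta}{2\eps^2}.
\end{equation}
Then
\begin{equation}
\label{turn}
 L(t_1,t_0-h)\leq\sqrt2\exp\big(-(|\psi(t_1)-\psi(t_0)|-8\eps)\cot4\eps\big).
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:approx}, we may assume that $\Theta$ is an oval. Fix a trajectory, a time $t\in[t_0,t_1]$, and $I:=[t-h,t]$. On $I$, the unit vector $v/|v|$ is within $\eps$ of $b:=\nu(\psi(t))$, so that (\ref{orth}) yields
$$
 b^\rT\dot q\geq|\dot q|\big(|\dot q|/|v|-\eps\big).
$$
If $|\dot q|\geq2\eps|v|$ almost everywhere on $I$, then $b^\rT\dot q\geq2\eps^2|v|$. By (\ref{slowturn}), $b^\rT q$ would then increase by more than $\diam\Theta$, which is impossible. Hence, at some $s\in I$, the backlash is engaged with $|\sin\phi|<2\eps$, and so $|\phi(s)|<3\eps$.

The smallest interval containing $\theta(s)$ and $\psi(I)$ has length at most $4\eps<\pi/4$. Since $\theta$ moves towards $\psi$, it stays in this interval until time $t$. Thus every trajectory is engaged throughout $[t_0,t_1]$, with $|\phi|\leq4\eps$. Consequently,
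$$
 J\geq\cot4\eps\int_{t_0}^{t_1}|\dot\theta|\rd t\geq(|\psi(t_1)-\psi(t_0)|-8\eps)\cot4\eps ,
$$
and Lemma~\ref{lem:J} applies.
\end{proof}

\section{Convergence to periodic regimes for planar backlashes}
\label{sec:conv}

We say that $\eta$ has a \emph{straight arc} if it maps some time interval of positive length into a line. This includes intervals on which $\eta$ is constant. A real analytic curve has no straight arcs unless it lies entirely in a line. For example, the next theorem applies to every harmonic input whose response is a nondegenerate ellipse.

\begin{thm}
\label{th:conv}
Suppose $p=2$, the matrix $F$ is Hurwitz, $w_0$ is continuous and $T$-periodic, and $\eta$ has no straight arcs. Then for any $D>0$ and $0<\lambda<|\mu|$ there are $a_0,K>0$ with the following property. For every $a\geq a_0$ and every convex compact $\Theta$ of diameter at most $D$, the system (\ref{sys}) has a unique $T$-periodic solution $(x_*,q_*)$, and the deviations $X:=x-x_*$, $Q:=q-q_*$ of any solution satisfy
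\begin{equation}
\label{GES}
 |X(t)|+|Q(t)|\leq K\re^{-\lambda t}(|X(0)|+|Q(0)|),\qquad t\geq0 .
\end{equation}
\end{thm}

\begin{proof}
Take a periodic solution from Section~\ref{sec:sys}, and let $L_*$ denote the Lipschitz constants for the prescribed velocity $v_*$. We first show that, for every $h>0$,
\begin{equation}
\label{forget}
 \sup_t L_*(t,t-h)\to0\qquad\text{as } a\to+\infty,
\end{equation}
uniformly over the sets $\Theta$ of diameter at most $D$.

Divide the period into finitely many intervals of length at most $h/2$. Every window of length $h$ contains one of them modulo $T$, so it suffices to treat a single interval. Since $\eta$ has no straight arcs, this interval contains a closed subinterval $I$ on which $\dot\eta\neq0$. For the same reason, the continuous angle $\psi_0$ of $-\dot\eta$ satisfies $\Delta:=|\psi_0(t_1)-\psi_0(t_0)|>0$ for some $t_0<t_1$ in the interior of $I$.

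Given $0<\eps\leq1/6$, choose $h'>0$ so that $t_0-h'\in I$ and $\psi_0$ varies by at most $\eps/2$ on subintervals of $I$ of length $h'$. By (\ref{tube}), the angle of $v_*$ converges to $\psi_0$ on $I$, and $\min_I|v_*|\to+\infty$, both uniformly in $\Theta$. For large $a$, Theorem~\ref{th:turn} therefore gives
$$
 L_*(t_1,t_0-h')\leq\sqrt2\exp(-(\Delta-9\eps)\cot4\eps).
$$
The right-hand side vanishes as $\eps\to0$, which proves (\ref{forget}).

Now consider an arbitrary solution. We have $\dot X=FX+EQ$ and $|v-v_*|\leq c_1(|X|+|Q|)$, where $c_1:=\max(\|CF\|,\|CE\|)$. Let $\overline X$ and $\overline Q$ be the maxima of $\re^{\lambda t}|X(t)|$ and $\re^{\lambda t}|Q(t)|$ over a bounded interval starting at $0$. Since $\lambda<|\mu|$, variation of constants gives
\begin{equation}
\label{Xbar}
 \overline X\leq c_2(|X(0)|+\overline Q),
\end{equation}
with $c_2$ depending only on $F$, $E$, $\lambda$. Fix $h>0$ such that $\re^{\lambda h}\leq2$ and $c_1(1+c_2)h\leq1/8$. Then choose $a_0$ so that the supremum in (\ref{forget}) is at most $1/8$ for $a\geq a_0$.

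For $t\geq h$, compare both $q$ and $q_*$ with the solution of (\ref{VI}) which starts at $q(t-h)$ and is driven by $v_*$. By (\ref{lip}),
$$
 |Q(t)|\leq\tfrac18|Q(t-h)|+c_1\int_{t-h}^t(|X|+|Q|).
$$
For $t\leq h$, we use $|Q(t)|\leq|Q(0)|+c_1\int_0^t(|X|+|Q|)$ instead. Together with (\ref{Xbar}), these inequalities imply
$$
 \overline Q\leq2|Q(0)|+\tfrac14\overline Q+2c_1h(\overline X+\overline Q)
 \leq2|Q(0)|+\tfrac14|X(0)|+\tfrac12\overline Q .
$$
Hence $\overline Q\leq4|Q(0)|+\frac12|X(0)|$, and (\ref{GES}) follows from (\ref{Xbar}). In turn, (\ref{GES}) implies uniqueness of the periodic solution.
\end{proof}

Thus any rate below that of the backlash-free loop is attained at large amplitudes, even if $\Theta$ is a polygon or has a dense collection of segments in its boundary.

\section{Persistent oscillations caused by flat boundary parts}
\label{sec:obs}

Call a $T$-periodic $C^1$ curve $\eta$ in $\mR^p$ \emph{universal} if the following holds. For every plant with a Hurwitz matrix $F$, every continuous $T$-periodic $w_0$ with backlash-free response $\eta$, and every convex compact $\Theta$, the system is convergent for all sufficiently large $a$. The next lemma gives an obstruction which no amplitude can remove.

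\begin{lem}
\label{lem:obs}
Let $\eta$ be a $T$-periodic $C^1$ curve and $\Theta\subset\mR^p$ a convex compact. Suppose there are two different Lipschitz functions $g_\pm:I\to\Theta$ on an interval of positive length such that, for every $t\in I$, both $g_+(t)$ and $g_-(t)$ minimise $\dot\eta(t)^\rT g$ over $g\in\Theta$. Then there are a plant of order $p+2$ with Hurwitz matrices $A$ and $F$, and a continuous $T$-periodic $w_0$ with backlash-free response $\eta$, such that (\ref{sys}) is not convergent for any $a\geq0$.
\end{lem}

\begin{proof}
Put $\omega:=\pi/T$. After shrinking $I$ and shifting it by a multiple of $T$, we may assume that $I\subset(0,T)$ is closed and that $b^\rT(g_+-g_-)>0$ on $I$ for a vector $b$ with $|b|<\omega$. Extend $g_\pm$ to $I+T$ by periodicity. For $0<\delta\leq1$, consider the plant with state $(x_0,\chi,\dot\chi)\in\mR^{p+2}$ given by
\begin{equation}
\label{plant}
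 \dot x_0=-x_0+w,\qquad \ddot\chi+\delta\dot\chi+\omega^2\chi=b^\rT(z-y),\qquad y=x_0-b\chi .
\end{equation}
Setting $z=y$ or $z=0$ gives a damped oscillator with stiffness $\omega^2$ or $\omega^2-|b|^2$, so $F$ and $A$ are Hurwitz. The input $w_0:=\dot\eta+\eta$ has response $\eta$. We consider only the solutions with $x_0=a\eta$, which include all $T$-periodic ones. For them, $v=-a\dot\eta+b\dot\chi$.

Below, $c$ denotes constants independent of $a$, $\delta$ and the solution. The quantities $Z:=\dot\chi+i\omega\chi$ and $M:=|Z|$ satisfy
\begin{equation}
\label{energy}
 \dot Z=i\omega Z+b^\rT q-\delta\dot\chi,\qquad
 \tfrac12\tfrac{\rd}{\rd t}M^2=\dot\chi\,b^\rT q-\delta\dot\chi^2 .
\end{equation}
With $M_0:=M(0)$, the second equation gives $M\leq M_0+c$ on $[0,2T]$. The first then gives
\begin{equation}
\label{free}
 |Z(t)-\re^{i\omega t}Z(0)|\leq c(1+\delta M_0),\qquad 0\leq t\leq2T .
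\end{equation}

Let $\rho(t):=\mathrm{Re}(\re^{i\omega t}Z(0))$, so that $\rho(t+T)=-\rho(t)$. Let $q_0$ be a $T$-periodic solution of (\ref{VI}) with the prescribed velocity $-a\dot\eta$, which exists by Brouwer's theorem. Define a test function $g:[0,2T]\to\Theta$ as follows. On $I\cup(I+T)$, it equals $g_+$ where $\rho\geq0$ and $g_-$ where $\rho<0$. Elsewhere it equals $q_0$. This divides $[0,2T]$ into at most seven intervals, on each of which
$$
 (-a\dot\eta-\dot g)^\rT(g-q)\geq-c .
$$
For $g=q_0$, this follows from (\ref{VI}). For $g=g_\pm$, it follows from the minimising property and the boundedness of $\dot g_\pm$. Adding (\ref{VI}) for $q$ cancels the terms containing $a$:
$$
 \dot\chi\,b^\rT(q-g)\geq\tfrac12\tfrac{\rd}{\rd t}|q-g|^2-c .
$$
We integrate over each interval and use (\ref{free}) to obtain
$$
 \int_0^{2T}\dot\chi\,b^\rT q\,\rd t\geq\int_0^{2T}\rho\,b^\rT g\,\rd t-c(1+\delta M_0).
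$$
Since $q_0$ is $T$-periodic and $\rho(t+T)=-\rho(t)$, the contributions of $q_0$ cancel. Therefore,
$$
 \int_0^{2T}\rho\,b^\rT g\,\rd t=\int_I|\rho|\,b^\rT(g_+-g_-)\rd t\geq\gamma M_0,
$$
where $\gamma:=\min_{\vartheta}\int_I|\cos(\omega t+\vartheta)|\,b^\rT(g_+-g_-)\rd t>0$. In view of (\ref{energy}),
\begin{equation}
\label{gain}
 \tfrac12(M(2T)^2-M_0^2)\geq\gamma M_0-c(1+\delta M_0^2).
\end{equation}

Fix one constant $c>0$ valid in (\ref{free}) and (\ref{gain}). Put $M_1:=\max(4c,2c/\gamma)$, and choose $\delta$ so that $c\delta\leq1/4$ and $4c\delta M_1\leq\gamma$. If $M_1\leq M_0\leq2M_1$, then (\ref{gain}) gives $M(2T)\geq M_0$. If $M_0\geq2M_1$, then (\ref{free}) gives $M(2T)\geq M_0/2$. Hence $M_0\geq M_1$ implies $M(2jT)\geq M_1\geq4c$ for all integers $j\geq0$.

On the other hand, for a $T$-periodic solution, (\ref{free}) at $t=T$ reads $2M_0\leq c(1+\delta M_0)$, whence $M_0\leq c$. Thus no $T$-periodic solution attracts a solution with $M_0\geq M_1$.
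\end{proof}

In the plane, the boundary of a convex set cannot present a segment of definite length to a continuously turning direction. In space, a cone does exactly this. The following theorem records the consequence.

\begin{thm}
\label{th:class}
A periodic $C^1$ curve in $\mR^2$ is universal if and only if it has no straight arcs. For $p\geq3$, no periodic $C^3$ curve in $\mR^p$ is universal.
\end{thm}

\begin{proof}
If $\dot\eta$ is orthogonal to a fixed vector $g\neq0$ on some interval, then Lemma~\ref{lem:obs} applies to the segment $\Theta=[0,g]$, with $g_\pm$ its endpoints. Together with Theorem~\ref{th:conv}, this proves the first assertion.

For $p\geq3$, let $f$ consist of the first three coordinates of $\dot\eta$. We take $\Theta$ in the corresponding subspace $\mR^3$. Suppose first that $\det(f,\dot f,\ddot f)\equiv0$. If $f\times\dot f\neq0$ on an interval, then its derivative $f\times\ddot f$ is parallel to it, and its direction is constant there. If $f\times\dot f\equiv0$, then either $f\equiv0$ or $f$ has a constant direction on an interval. In each case, the preceding paragraph applies.

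Otherwise, there are a closed interval $I$ of positive length and a choice of sign in $g_+:=\pm f\times\dot f$ such that $g_+(s)^\rT\ddot f(s')>0$ for all $s,s'\in I$. Since $g_+(s)$ is orthogonal to $f(s)$ and $\dot f(s)$, Taylor's formula gives
$$
 g_+(s)^\rT f(t)\geq0,\qquad s,t\in I,
$$
with equality for $s=t$. Let $\Theta$ be the convex hull of $\{0\}\cup g_+(I)$. The minimum of $\dot\eta(t)^\rT g$ over $\Theta$ is zero and is attained at both $g_+(t)\neq0$ and $g_-(t):=0$. Since $g_+$ is $C^1$, Lemma~\ref{lem:obs} applies again.
\end{proof}

\section{Slowest backlash sets of a given perimeter}
\label{sec:slow}

To compare different shapes, we now remove the feedback and let $y$ run along a prescribed smooth convex planar loop of positive curvature $k$. The inequality (\ref{VI}) is invariant under time changes and reflections. We may therefore assume that
$$
 v=\nu(\psi),\qquad \dot\psi=k>0,\qquad \psi(t+T)=\psi(t)+2\pi,
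$$
where $T$ is the length of the loop. The \emph{contraction exponent} per revolution is
$$
 \Lambda(\Theta):=-\lim_{j\to\infty}\frac1j\ln L(jT,0)\in[0,+\infty],
$$
where the limit exists by submultiplicativity. If $\Lambda(\Theta)>0$, then the periodic regime is unique and attracts all trajectories exponentially fast. We write $\per\Theta$ for the perimeter, which for a segment is twice its length. The sets being compared will satisfy
\begin{equation}
\label{size}
 \diam\Theta<1/\max k .
\end{equation}

\begin{lem}
\label{lem:contact}
If an oval $\Theta$ satisfies (\ref{size}), then every trajectory starting at time $0$ is engaged, with $0<\phi<\pi/2$, at all times $t\geq T$.
\end{lem}

\begin{proof}
Let $0\leq t_0<t_1$ be such that $\psi_1:=\psi(t_1)=\psi(t_0)+\pi/2$, and put $b:=\nu(\psi_1)$. Then
$$
 \int_{t_0}^{t_1}b^\rT v\,\rd t=\int_{\psi_1-\pi/2}^{\psi_1}\frac{\cos(\psi_1-\psi)}{k}\rd\psi\geq\frac1{\max k}>\int_{t_0}^{t_1}b^\rT\dot q\,\rd t .
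$$
Hence $b^\rT\dot z<0$ at some $s\in(t_0,t_1)$. By (\ref{eng}), the backlash is engaged at time $s$, and $\cos(\psi_1-\theta(s))>0$. Since $\theta(s)>\psi(s)-\pi/2>\psi_1-\pi$, this forces $\theta(s)>\psi_1-\pi/2$.

While the backlash remains engaged after time $s$, the angle $\theta$ moves towards the increasing angle $\psi$. Therefore $\theta\geq\min(\theta(s),\psi(s))>\psi_1-\pi/2$, and $\phi$ cannot reach $\pi/2$ on $[s,t_1]$. Nor can it reach $-\pi/2$, because
\begin{equation}
\label{phidot}
 \dot\phi=k-\kappa\sin\phi\geq k\qquad\text{whenever }\phi\leq0 .
\end{equation}
Thus the backlash is engaged at $t_1$, and hence at all times after the first quarter turn of $\psi$. By (\ref{phidot}), the lag becomes positive within another quarter turn and stays positive.
\end{proof}

Along a periodic trajectory of this kind, $\dot\theta=k-\dot\phi$, so that the integral $J$ over a period equals $\int_0^Tk\cot\phi\,\rd t$. If the perimeter is $\ell$, then the lag is subject to the constraints
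\begin{equation}
\label{constr}
 \int_0^T\sin\phi\,\rd t=\ell,\qquad \int_0^T\sin\phi\;\tau(\psi-\phi)\rd t=0 ,
\end{equation}
the second of which says that the boundary closes up. This suggests the Lagrangian
\begin{equation}
\label{H}
 H(t,\phi):=k(t)\cot\phi+\big(\alpha+\beta^\rT\tau(\psi(t)-\phi)\big)\sin\phi,\qquad 0<\phi\leq\pi/2,
\end{equation}
with multipliers $\alpha\geq0$ and $\beta\in\mR^2$. Its pointwise minimum controls nonsmooth sets and nonperiodic trajectories as well.

\begin{lem}
\label{lem:cal}
Suppose that, for some $\alpha\geq0$ and $\beta$, the function $H(t,\cdot)$ has a unique minimiser $\phi_*(t)<\pi/2$ for every $t$. Suppose also that $\phi_*$ is smooth, satisfies (\ref{constr}), and $\dot\phi_*<k$. Then the curve
$$
 q_*(t):=\int_0^t\sin\phi_*\;\tau(\psi-\phi_*)\rd s
$$
bounds an oval $\Theta_*$ of perimeter $\ell$. Every convex compact $\Theta$ of perimeter $\ell$ which satisfies (\ref{size}) has
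\begin{equation}
\label{Lstar}
 \Lambda(\Theta)\geq\Lambda_*:=\int_0^Tk\cot\phi_*\,\rd t,
\end{equation}
with equality if and only if $\Theta$ is a translate of $\Theta_*$.
\end{lem}

\begin{proof}
By (\ref{constr}), the curve $q_*$ is closed and has length $\ell$. Its normal angle $\psi-\phi_*$ has a positive derivative and increases by $2\pi$ per period, so it bounds an oval. By (\ref{eng}), $q_*$ is an engaged periodic trajectory for this oval. The derivative of the period map along the boundary at $q_*(0)$ is $\re^{-J}=\re^{-\Lambda_*}$. Hence $\Lambda(\Theta_*)\leq\Lambda_*$.

Put $H_*(t):=H(t,\phi_*(t))$, so that $\int_0^TH_*\rd t=\Lambda_*+\alpha\ell$. Choose $K>0$ with $kK-|\beta|>H_*$ for all $t$. Let $H_K$ be obtained from $H$ by replacing $\cot\phi$ with $\min(\cot\phi,K)$. Then $H_K$ is continuous on $[0,T]\times[0,\pi/2]$ and has the same minimum and unique minimiser in $\phi$. By compactness, for every $\eps>0$ there is $c_\eps\in(0,1]$ such that
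\begin{equation}
\label{gap}
 H_K(t,\phi)\geq H_*(t)+c_\eps(|\phi-\phi_*(t)|-\eps).
\end{equation}

First let $\Theta$ be an oval satisfying (\ref{size}), with any perimeter. Consider a trajectory starting at time $0$, and take all integrals over $[T,(j+1)T]$ with $j$ even. By Lemma~\ref{lem:contact}, $\dot\theta=k-\dot\phi>0$ there, and so
\begin{equation}
\label{Jlow}
 J=\int\cot\phi\;\dot\theta\,\rd t\geq\int\min(\cot\phi,K)(k-\dot\phi)\rd t\geq\int k\min(\cot\phi,K)\rd t-\frac{K\pi}2 .
\end{equation}
The angle $\theta$ increases by at most $2\pi j+\pi/2$, and $q$ stays in $\Theta$. Hence
\begin{equation}
\label{approxconstr}
 \int\sin\phi\,\rd t\leq(j+1)\per\Theta,\qquad\Big|\int\sin\phi\;\tau(\psi-\phi)\rd t\Big|\leq\diam\Theta .
\end{equation}

Let $d(\Theta)$ be the least Hausdorff distance between $\Theta$ and a translate of $\Theta_*$. The derivative of $\sin\phi\;\tau(\psi-\phi)$ in $\phi$ has norm $1$, and therefore $|\dot q-\dot q_*|\leq|\phi-\phi_*|$. During any two consecutive periods after time $T$, both $q$ and $q_*$ traverse the entire boundaries of their sets. Translating $\Theta_*$ so that the two points coincide at the start of these periods, we see that the integral of $|\phi-\phi_*|$ over them is at least $d(\Theta)$. In combination with (\ref{gap})--(\ref{approxconstr}), this gives
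\begin{equation}
\label{Jfinal}
 J\geq j\Big(\Lambda_*+\alpha(\ell-\per\Theta)+c_\eps\big(\tfrac12d(\Theta)-\eps T\big)\Big)-\alpha\per\Theta-|\beta|\diam\Theta-\frac{K\pi}2 .
\end{equation}

By Lemma~\ref{lem:J}, the right-hand side is a lower bound for $-\ln(L((j+1)T,0)/\sqrt2)$. It depends continuously on $\Theta$ in the Hausdorff metric, so Lemma~\ref{lem:approx} extends this bound to all convex compacts satisfying (\ref{size}). For $\per\Theta=\ell$, letting $j\to\infty$ yields
$$
 \Lambda(\Theta)\geq\Lambda_*+c_\eps\big(\tfrac12d(\Theta)-\eps T\big).
$$
The limit $\eps\to0$ proves (\ref{Lstar}). If $d(\Theta)>0$, then the choice $\eps=d(\Theta)/(4T)$ makes the inequality strict.
\end{proof}

\begin{thm}
\label{th:disc}
Suppose $y$ runs along a circle of radius $a$. Then every convex compact $\Theta\subset\mR^2$ with $\per\Theta=2\pi r>0$ and $\diam\Theta<a$ satisfies
\begin{equation}
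\label{disc}
 \Lambda(\Theta)\geq\frac{2\pi\sqrt{a^2-r^2}}r ,
\end{equation}
with equality if and only if $\Theta$ is a disc.
\end{thm}

\begin{proof}
Here, $k=1/a$ and $T=2\pi a$. Since $\per\Theta\leq\pi\diam\Theta$, the number $s_*:=r/a$ is less than $1/2$. In terms of $s=\sin\phi\in(0,1]$, we have
$$
 \cot\phi=f(s):=\frac{\sqrt{1-s^2}}s,\qquad f'(s)=-\frac1{s^2\sqrt{1-s^2}} .
$$
The function $f$ is strictly convex on $(0,\sqrt{2/3}]$ and concave on $[\sqrt{2/3},1]$. Its tangent line at $s_*$ passes below $f(1)=0$, because this is equivalent to $s_*(1+s_*)<1$. Hence $f$ lies strictly above the tangent line at both ends of the concave part, and therefore at all $s\neq s_*$.

It follows that, for $\alpha=-f'(s_*)/a$ and $\beta=0$, the unique minimiser of (\ref{H}) is the constant $\phi_*=\arcsin s_*$. It satisfies (\ref{constr}) with $\ell=2\pi r$, and $q_*$ is a circle of radius $r$. Lemma~\ref{lem:cal} applies with $\Lambda_*=2\pi\cot\phi_*$.
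\end{proof}

For the disc, the value (\ref{disc}) agrees with the bicycle multiplier in \cite{LT}. For other sets, the exponent guaranteed by the dissipation inequality of \cite{VP} is at most $2\pi a/R$, where $R$, in the case of an oval, is the largest radius of curvature. The bound (\ref{disc}) involves the mean radius of curvature $r$ instead, and this is finite for every convex compact.

The size restriction is within a factor of two of being necessary. For a segment of length between $2a$ and $\pi a$, we have $r<a$. However, $\Lambda=0$, because an interval of trajectories never reaches the endpoints.

For a general loop, the leading term of the minimum is specified by the quantity
\begin{equation}
\label{W}
 W:=\max_{|b|\leq1}\int_0^T\sqrt{k\,(1+b^\rT\nu(\psi))}\,\rd t .
\end{equation}

\begin{thm}
\label{th:oval}
Suppose $y$ runs along a smooth convex planar loop of positive curvature. For every sufficiently small $\ell>0$, the minimum of $\Lambda$ over convex compacts of perimeter $\ell$ is attained at an oval, which is the only minimiser up to translation. Moreover,
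$$
 \min_{\per\Theta=\ell}\Lambda(\Theta)=\frac{W^2}{\ell}+O(\ell)\qquad\text{as }\ell\to0 .
$$
\end{thm}

\begin{proof}
Since $\diam\Theta\leq\ell/2$, all sets of a small perimeter $\ell$ satisfy (\ref{size}). The assertions follow from Lemma~\ref{lem:cal}, with the multipliers provided by Lemma~\ref{lem:mult} in Appendix~B.
\end{proof}

For a centrally symmetric loop, such as an ellipse, the integral in (\ref{W}) is even and strictly concave in $b$, and so $W=\int_0^T\sqrt k\,\rd t$. In this case, Appendix~B shows that the radius of curvature $\sin\phi_*/(k-\dot\phi_*)$ of the slowest set is asymptotic to $\ell/(W\sqrt k)$. To leading order, it is proportional to the square root of the radius of curvature of the loop.

\section{Conclusion}
\label{sec:conc}

For a planar backlash in a loop which is stable without it, a continuous periodic input whose response has no straight arcs secures exponential convergence at large amplitudes, regardless of the shape of the set. No $C^3$ response does this for all plants and sets in higher dimensions. For a small planar backlash driven directly along a smooth convex loop of positive curvature, the slowest set of a given perimeter is strongly convex, and it is a disc when the loop is a circle.

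Two questions remain open. The second part of Theorem~\ref{th:class} uses three derivatives, and we do not know whether a less regular curve in $\mR^3$ can be universal. We also have not determined the largest constant $c$ for which Theorem~\ref{th:disc} holds under the restriction $\diam\Theta<ca$; it lies between $1$ and $2$.

\appendix
\section{Approximation by ovals}

\begin{lem}
\label{lem:approx}
Every convex compact $\Theta\subset\mR^2$ is a Hausdorff limit of ovals $\Theta_j\supset\Theta$. For any prescribed continuous $v$, the corresponding Lipschitz constants satisfy $L(t,s)\leq\liminf_{j}L_j(t,s)$.
\end{lem}

\begin{proof}
To obtain the ovals, convolve the support function of $\Theta$ on the circle with a smooth nonnegative approximate identity, and add a small constant exceeding the uniform error. The resulting function $h$ is smooth and satisfies $h+h''>0$.

Let $d_j\to0$ be the Hausdorff distance between $\Theta_j$ and $\Theta$. Let $q_j$ and $q$ be the solutions for these sets with a common initial point in $\Theta$ at time $s$. By (\ref{VI}) and (\ref{orth}),
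$$
 (v-\dot q_j)^\rT(q_j-q)\geq0,\qquad (v-\dot q)^\rT(q-q_j)\geq-d_j|v| .
$$
Addition and integration give $|q_j(t)-q(t)|^2\leq2d_j\int_s^t|v|$. Thus the transition maps converge uniformly on $\Theta$, which implies the assertion.
\end{proof}

\section{Lagrange multipliers for small perimeters}

\begin{lem}
\label{lem:mult}
For a smooth convex loop of positive curvature and every sufficiently small $\ell>0$, there are $\alpha$, $\beta$ satisfying the hypotheses of Lemma~\ref{lem:cal}, with $\Lambda_*=W^2/\ell+O(\ell)$.
\end{lem}

\begin{proof}
Substitute $\sin\phi=\ell u$, $\alpha=\tilde\alpha/\ell^2$ and $\beta=\tilde\beta/\ell^2$. Then $\ell H$ becomes
\begin{equation}
\label{Ht}
 \tilde H=\frac{k\sqrt{1-\ell^2u^2}}u+u\big(\tilde\alpha+\tilde\beta^\rT\tau(\psi-\arcsin\ell u)\big).
\end{equation}
Define
$$
 G(\ell,\tilde\alpha,\tilde\beta):=\int_0^T\inf_u\tilde H\,\rd t-\tilde\alpha .
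$$

At $\ell=0$, we have $\tilde H=k/u+\zeta u$, where $\zeta:=\tilde\alpha+\tilde\beta^\rT\tau(\psi)$. Therefore, on the cone $|\tilde\beta|\leq\tilde\alpha$,
$$
 G(0,\tilde\alpha,\tilde\beta)=2\int_0^T\sqrt{k\zeta}\,\rd t-\tilde\alpha .
$$
Maximisation along rays shows that this function attains the maximum value $W^2>0$, at a point with $\tilde\alpha=W^2$. At a nonzero boundary point of the cone, $\zeta$ has a double zero. The right derivative in $\tilde\alpha$, which equals $\int_0^T\sqrt{k/\zeta}\,\rd t-1$, is then $+\infty$. Hence the maximum is attained at an interior point $(\alpha_0,\beta_0)$. The Hessian there is
$$
 -\frac12\int_0^T\sqrt k\,\zeta^{-3/2}\begin{bmatrix}1\\ \tau(\psi)\end{bmatrix}\begin{bmatrix}1\\ \tau(\psi)\end{bmatrix}^\rT\rd t ,
$$
which is negative definite because $1$, $\cos\psi$, $\sin\psi$ are linearly independent.

Now let $(\ell,\tilde\alpha,\tilde\beta)$ be close to $(0,\alpha_0,\beta_0)$. Both terms in (\ref{Ht}) are nonnegative, the second is at least $(\tilde\alpha-|\tilde\beta|)u$, and their sum is bounded at $u=1$. Thus the second term bounds the global minimisers from above, and the first then bounds them away from zero, uniformly in $t$ and the parameters. On a fixed compact subinterval of $(0,+\infty)$ containing them in its interior, $\partial_u^2\tilde H$ is close to $2k/u^3>0$. The minimiser $u$ is therefore unique and smooth in $(t,\ell,\tilde\alpha,\tilde\beta)$, also across $\ell=0$, where it equals $\sqrt{k/\zeta}$. In particular, $G$ is smooth.

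By the implicit function theorem, $G(\ell,\cdot,\cdot)$ has a critical point which depends smoothly on $\ell$ and equals $(\alpha_0,\beta_0)$ at $\ell=0$. Since $\partial_u\tilde H=0$ at the minimiser, the equations for this critical point are
$$
 \int_0^Tu\,\rd t=1,\qquad\int_0^Tu\,\tau(\psi-\arcsin\ell u)\rd t=0 .
$$
These are the constraints (\ref{constr}) for $\phi_*:=\arcsin\ell u$. Both $\phi_*$ and $\dot\phi_*$ are $O(\ell)$, so the remaining hypotheses of Lemma~\ref{lem:cal} hold for small $\ell>0$.

Finally, $\ell\Lambda_*$ is the critical value of $G$. It equals $W^2$ at $\ell=0$, and its derivative there is
$$
 \partial_\ell G=\int_0^Tu^2\,\beta_0^\rT\nu(\psi)\rd t=-\int_0^T\frac{\dot\zeta}{\zeta}\rd t=0 .
$$
Hence $\ell\Lambda_*=W^2+O(\ell^2)$.
\end{proof}

\end{document}
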